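\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}

\title{Random Chords and Sharp Bounds for Mean Exit Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ball, the exit distribution of Brownian motion can be sampled by choosing
an endpoint of a random chord through the starting point. We show that this fact
is the equality case of an inequality valid in every domain. For a convex domain,
the mean squared displacement at exit is at most the geometric mean of the
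product of the two chord segments, and equality at a single point forces a ball.
The chord sampler is therefore strictly overdispersed in every other convex
domain, from every starting point. The inequality compares the two ends of a
monotone family. For every bounded open set and every starting point, the
suitably normalized mean exit time of the isotropic stable process decreases with
the index of stability, strictly unless the set is a ball up to a null set, and
the chord mean is the member of index zero. These results sharpen the
isoperimetric inequality for mean exit times, carry a geometric form of the
Lebedev--Milin inequality to all dimensions, and imply the Friedland--Hayman
inequality for $(-\Delta)^s$ for every $0<s\le1$.
\end{abstract}

\section{Introduction}

The Poisson kernel-based (PKB) distribution of directional statistics
\citep{GM} is the law of the point at which Brownian motion, started at $a$,
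leaves the unit ball. \citet{SH} generate it by drawing a chord through $a$ in a
uniform direction and weighting each endpoint by the segment on the far side of
$a$. Reversing the weights gives their Newton kernel-based (NKB) distribution.
The potential theory behind the construction goes back to \citet{Mal}.

The same algorithm can be run in any convex domain, where it is the sampling
version of the interpolation scheme of \citet{GW}. Since exit distributions are
rarely explicit, one would like to know how its output compares with Brownian
motion, and whether it is ever exact outside the ball. \citet{AKS} discuss a
converse of Malmheden's theorem for a chord rule assumed to hold throughout the
domain, and a recent preprint characterizes balls by chord means at boundary
points \citep{Chord}. We know of no result that uses only one starting point.

A comparison of this kind requires a bound for the mean exit time which is
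attained at every point of a ball. The classical bound in terms of volume
\citep{AS,BM} is attained only at the center. The right substitute for volume is
a quantity that has been studied for other reasons. It is the reciprocal of the
interior exponential transform of \citet{GP}, who related the transform to
averages over lines and proved its superharmonicity. \citet{Tk} obtained sharp
differential inequalities for the exterior transform by comparison with balls.
The same quantity appears in the logarithmic Laplacian of \citet{CW}, and
\citet{JSW} used it to bound the supremum of the mean exit time and to obtain
monotonicity in the index of stability under a condition on the domain.

The present work proves the pointwise bound with its sharp constant. If $X$ is
the Brownian exit point of a convex domain, and $r_+$ and $r_-$ are the segments
into which the starting point $a$ divides a random chord, then
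\begin{equation}\label{eq:intro}
  \E\norm{X-a}^2\le\exp\{\E\log(r_+r_-)\},
\end{equation}
with equality exactly for balls. Written as an integral, the right side makes
sense for every bounded open set, and the inequality persists. The chord sampler
has mean squared displacement $\E(r_+r_-)$, so one moment at one point decides
whether it is exact. The NKB distribution turns out to describe the last exit
from the ball, and it is rigid in the same way.

Inequality \eqref{eq:intro} is part of a more general statement, which is our main
result (Theorem~\ref{thm:main}). Normalize the mean exit times of the isotropic
stable processes so that they coincide on balls. On any bounded open set they
then decrease, point by point, as the index increases, and the right side of
\eqref{eq:intro} lies above all of them. Monotonicity in the index is known for
Dirichlet eigenvalues \citep{ChS}, in a normalization that is not constant on
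balls. Applied to cones, our theorem gives the inequality of \citet{FH} without
symmetrization, together with its fractional analogue, which was left open by
\citet{TVZ} and \citet{TTV}.

\section{Mean exit times and the power of a point}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is nonempty, bounded and open. We say
that $\Omega$ is \emph{essentially a ball} if it differs from a ball by a
Lebesgue null set. Let $\upsilon_d$ be the uniform probability measure on $\Sd$,
let $V\sim\upsilon_d$, and let $m$ be Lebesgue measure divided by the area of
$\Sd$, so that $dm=\rho^{d-1}\,d\rho\,d\upsilon_d$ in polar coordinates. For an
open ball $B=B(c,R)$ put $p_B(y)=R^2-\norm{y-c}^2$.

For $a\in\Omega$, choose $\varepsilon>0$ with $B(a,\varepsilon)\subset\Omega$ and
define the \emph{power of $a$ in $\Omega$} by
\begin{equation}\label{eq:power}
  \Pi(a)=\Pi_\Omega(a)=\varepsilon^2
  \exp\Bigl\{2\int_{\Omega\setminus B(a,\varepsilon)}\norm{y-a}^{-d}\,dm(y)\Bigr\}.
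\end{equation}
It does not depend on $\varepsilon$ and it increases with $\Omega$. If $\Omega$ is
star-shaped about $a$, that is,
\begin{equation}\label{eq:star}
  \Omega=\{a+\rho v: v\in\Sd,\ 0\le\rho<r(v)\},
\end{equation}
and $r_\pm=r(\pm V)$, then $\Pi(a)=\exp\{\E\log(r_+r_-)\}$. In a ball $B$ the
intersecting chords theorem gives $r_+r_-=p_B(a)$, so $\Pi_B=p_B$ on $B$. Hence,
for every ball $B$,
\begin{equation}\label{eq:ratio}
  \log\frac{\Pi_\Omega(z)}{p_B(z)}
  =2\int\frac{\one_\Omega(y)-\one_B(y)}{\norm{y-z}^{d}}\,dm(y),
  \qquad z\in\Omega\cap B.
\end{equation}
In particular, $\Pi$ is positive, bounded and smooth in $\Omega$.

For $0<s\le1$ let $Z$ be the L\'evy process with generator $-(-\Delta)^s$. It is
the isotropic stable process of index $2s$, and for $s=1$ it is Brownian motion
run at twice the standard speed. With
$\tau_\Omega=\inf\{u\ge0:Z_u\notin\Omega\}$, put
\begin{equation}\label{eq:T}
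  T_s(a)=(C_s\,\E_a\tau_\Omega)^{1/s},
  \qquad
  C_s=\frac{4^s\,\Gamma(1+s)\,\Gamma(d/2+s)}{\Gamma(d/2)},
\end{equation}
and put $T_0=\Pi$. All these functions are taken to be zero outside $\Omega$.
Since $C_1=2d$, we have $T_1(a)=\E\norm{X-a}^2$, where $X$ is the Brownian exit
point. By the formula of \citet{Get}, $T_s=p_B$ in a ball $B$, for every $s$.

We use three standard facts \citep{BGR,Bog}. First, $T_s^s$ is positive, bounded
and smooth in $\Omega$, and $(-\Delta)^sT_s^s=C_s$ there. Second, for $s<1$ the
exit point from a ball $D$, starting at $y\in D$, has Lebesgue density
\begin{equation}\label{eq:riesz}
  P_D(y,z)=c_{d,s}\Bigl\{\frac{p_D(y)}{-p_D(z)}\Bigr\}^{s}\norm{y-z}^{-d},
  \qquad z\notin\overline D.
\end{equation}
Third, let $D$ be bounded and open, and let $f$ be a Borel function which is $C^2$
near $\overline D$ and, if $s<1$, integrable against $(1+\norm{y})^{-d-2s}$. Then
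Dynkin's formula holds,
\begin{equation}\label{eq:dynkin}
  f(a)=\E_af(Z_{\tau_D})+\E_a\int_0^{\tau_D}(-\Delta)^sf(Z_u)\,du .
\end{equation}
If relatively compact open sets $D$ increase to $\Omega$, then
$\tau_D\uparrow\tau_\Omega$ by quasi-left continuity. Thus every bounded $f\ge0$
which is $C^2$ in $\Omega$, with $(-\Delta)^sf\ge0$ there, satisfies
\begin{equation}\label{eq:super}
  f(a)\ge\E_a\int_0^{\tau_\Omega}(-\Delta)^sf(Z_u)\,du,
  \qquad a\in\Omega.
\end{equation}

\section{A chord inequality}

We begin with Brownian motion, for which the argument is short and gives an
explicit remainder. For $x\in\Omega$ let $B_x$ be the ball determined by
\[
  p_{B_x}(y)=\Pi(x)+\nabla\Pi(x)\tr(y-x)-\norm{y-x}^2 .
\]
It contains $x$, and its power agrees with that of $\Omega$ to first order at $x$.

\begin{lemma}\label{lem:laplace}
In $\Omega$ we have $-\Delta\Pi=2d(1+\delta)$, where
\[
  \delta(x)=2\int_{\Omega\triangle B_x}
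  \frac{|p_{B_x}(y)|}{\norm{y-x}^{d+2}}\,dm(y).
\]
\end{lemma}

\begin{proof}
Fix $x$, write $p=p_{B_x}$, and let $f=\log(\Pi/p)$ near $x$. Then $f(x)=0$ and
$\nabla f(x)=0$, so $\Delta\Pi(x)=-2d+p(x)\Delta f(x)$. Consider the finite signed
measure
\[
  d\nu(y)=\{\one_\Omega(y)-\one_{B_x}(y)\}\norm{y-x}^{-d-2}\,dm(y).
\]
Differentiating \eqref{eq:ratio}, and using
$\Delta\norm{y}^{-d}=2d\norm{y}^{-d-2}$, gives
\[
  f(x)=2\int\norm{y-x}^2\,d\nu,\qquad
  \nabla f(x)=2d\int(y-x)\,d\nu,\qquad
  \Delta f(x)=4d\int d\nu .
\]
The first two integrals vanish, so $\int p\,d\nu=p(x)\int d\nu$. Therefore
$\Delta\Pi(x)=-2d+4d\int p\,d\nu$. Since $p$ is positive exactly on $B_x$, we have
$(\one_\Omega-\one_{B_x})p=-|p|\one_{\Omega\triangle B_x}$, and
$\int p\,d\nu=-\delta(x)/2$.
\end{proof}

The comparison with a ball having matching moments is the bathtub principle, which
\citet{Tk} applied to the exterior transform. Lemma~\ref{lem:laplace} is an
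interior counterpart of his inequality.

\begin{theorem}\label{thm:chord}
For every bounded open $\Omega$ and every $a\in\Omega$, the Brownian exit point
$X$ satisfies
\begin{equation}\label{eq:chord}
  \Pi(a)-\E\norm{X-a}^2\ \ge\ 2d\,\E_a\int_0^{\tau_\Omega}\delta(Z_u)\,du\ \ge\ 0 .
\end{equation}
The left side is zero at every point of a ball. If $\Omega$ is not essentially a
ball, it is positive at every point of $\Omega$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:super} with $s=1$ and $f=\Pi$, and use Lemma~\ref{lem:laplace} and
$2d\,\E_a\tau_\Omega=\E\norm{X-a}^2$. In a ball, $\Pi=p_B=T_1$. If $\Omega$ is not
essentially a ball, then $\delta(x)>0$ for every $x\in\Omega$.
\end{proof}

Among sets of given volume, the integral in \eqref{eq:power} is largest for the
ball centered at $a$. Theorem~\ref{thm:chord} therefore contains the
isoperimetric inequality for the mean exit time. For a star-shaped set that
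inequality has right side $\{\E\,r(V)^d\}^{2/d}$, and the theorem lowers the order
of this power mean from $d$ to $0$. No negative order is possible, because balls
not centered at $a$ already give equality at order $0$.

In the plane, let $z\mapsto z\exp(\sum_{n\ge1}\gamma_nz^n)$ map the unit disc
conformally onto a smooth domain which is star-shaped about $a=0$. Conformal
invariance and Parseval's identity turn \eqref{eq:intro} into
\[
  \Bigl\|\exp\sum_{n\ge1}\gamma_nz^n\Bigr\|_{H^2}^2
  \le\exp\sum_{n\ge1}n|\gamma_n|^2 .
\]
This is the first Lebedev--Milin inequality \citep[Chapter~5]{Dur} for such maps.

\section{The converse of the chord construction}

Let $\Omega$ have the form \eqref{eq:star} with $r$ positive and continuous. This
includes every bounded convex domain containing $a$. The chord in direction $V$
has endpoints $a+r_+V$ and $a-r_-V$. Let $Y$ be the first endpoint with probability
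$r_-/(r_++r_-)$ and the second otherwise, and let $Y'$ be the endpoint that was not
chosen. In the unit ball, $Y$ has the PKB distribution and $Y'$ has the NKB
distribution \citep{SH}.

For $d\ge3$ let $X'$ be the position of Brownian motion, started at $a$, at its
last visit to $\overline\Omega$. By \citet{Chu}, its law is
$\norm{y-a}^{2-d}\,d\kappa(y)$. Here $\kappa$ is the equilibrium measure of
$\overline\Omega$, whose potential $\int\norm{z-y}^{2-d}\,d\kappa(y)$ is at most one
everywhere and equals one quasi-everywhere on $\overline\Omega$. For the unit ball
$\kappa=\upsilon_d$, so $X'$ has the NKB distribution. In a ball, then, one end of
the chord has the law of the first exit and the other has the law of the last
exit.

\begin{corollary}\label{cor:converse}
We have
\begin{align}
  \E\norm{X-a}^2&\le\Pi(a)\le\E\norm{Y-a}^2, && d\ge2,\label{eq:first}\\
  \E\norm{X'-a}^{-2}&\le\Pi(a)^{-1}\le\E\norm{Y'-a}^{-2}, && d\ge3.\label{eq:last}
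\end{align}
In each line the outer terms are equal if and only if $\Omega$ is a ball. In
particular, if $Y$ has the law of $X$, or $Y'$ has the law of $X'$, for one
starting point $a$, then $\Omega$ is a ball.
\end{corollary}

\begin{proof}
Averaging over the choice of endpoint gives $\E\norm{Y-a}^2=\E(r_+r_-)$ and
$\E\norm{Y'-a}^{-2}=\E\{(r_+r_-)^{-1}\}$. The two right inequalities are therefore
Jensen's inequality, and they are equalities in a ball. The left inequality in
\eqref{eq:first} and its equality case are Theorem~\ref{thm:chord}, because a set
with continuous $r$ which is essentially a ball is a ball.

For \eqref{eq:last} take $a=0$, write $y^*=y/\norm{y}^2$, and let $\Omega^*$ be the
star-shaped set with radial function $1/r$. Then
$\Pi_{\Omega^*}(0)=1/\Pi_\Omega(0)$, and $\Omega^*$ is a ball exactly when $\Omega$
is. From $\norm{z^*-y^*}=\norm{z-y}/(\norm z\norm y)$ we obtain
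\[
  \E\norm{z^*-(X')^*}^{2-d}=\norm{z^*}^{2-d}\int\norm{z-y}^{2-d}\,d\kappa(y).
\]
Thus the law of $(X')^*$, which is carried by $\partial\Omega^*$, has potential at
most that of a unit mass at $0$, with equality quasi-everywhere outside
$\Omega^*$. This characterizes the Brownian exit distribution of $\Omega^*$ from $0$
\citep[Chapter~IV]{Lan}. It remains to apply Theorem~\ref{thm:chord} to
$\Omega^*$.
\end{proof}

The remainder in \eqref{eq:chord} also shows that the sampler is nearly exact only
near a ball. Suppose $B(a,\varepsilon)\subset\Omega\subset B(a,1)$, write $|\cdot|$
for volume, and let $A_1,A_2,A_3$ be positive constants depending only on $d$ and
$\varepsilon$. For $x\in B(a,\varepsilon/2)$ we have $\Pi(x)\le1$, and
\eqref{eq:ratio} with $B=B(x,\varepsilon/2)$ gives
$\norm{\nabla\Pi(x)}\le4d/\varepsilon$. The radius of $B_x$ is therefore bounded,
and the set where $|p_{B_x}|<\eta$ has volume at most $A_1\eta$ for $\eta\le1$.
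Taking for $\eta$ a small multiple of $|\Omega\triangle B_x|$ gives
$\delta(x)\ge A_2|\Omega\triangle B_x|^2$. Stopping the integral in
\eqref{eq:chord} on leaving $B(a,\varepsilon/2)$, we find
\[
  \inf_{B\ \mathrm{ball}}|\Omega\triangle B|^2
  \le A_3\bigl(\E\norm{Y-a}^2-\E\norm{X-a}^2\bigr)\le2A_3\,\E\norm{X-Y}
\]
for every coupling of $X$ and $Y$.

\section{Stable processes}

Theorem~\ref{thm:chord} says that $T_1\le T_0$. To compare the intermediate
members we add one variable, as in \citet{CS}. This makes the generator local, and
$\Omega$ can again be compared with a ball that matches it to first order.

Fix $0\le s<1$. Put $e_\Omega=T_s^s$ if $s>0$ and $e_\Omega=\one_\Omega$ if $s=0$.
For $x\in\R^d$ and $t>0$ let $q(y)=\norm{y-x}^2+t^2$ and
\[
  \Phi(x,t)=\frac{2}{b_s}\int e_\Omega\,q^{-d/2-s}\,dm,
  \qquad
  b_s=\frac{\Gamma(1+s)\,\Gamma(d/2)}{\Gamma(d/2+s)} .
\]
The function
\[
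  F_s(\lambda)=\int_\lambda^\infty\mu^{-1-s}(1+\mu)^{-d/2}\,d\mu
\]
is a decreasing bijection of $(0,\infty)$, so $\Phi=F_s(\lambda)$ defines a smooth
positive function $\lambda(x,t)$. In this section $\nabla$ is the gradient in
$(x,t)$. For a ball, $\lambda$ is the classical spheroidal coordinate and does not
depend on $s$. This follows from the normalization of the PKB density,
\begin{equation}\label{eq:pkb}
  \int\norm{v-z}^{-d}\,d\upsilon_d(v)=(1-\norm z^2)^{-1},\qquad\norm z<1 .
\end{equation}

\begin{lemma}\label{lem:ball}
If $\Omega=B(c,R)$, then $\lambda$ is the positive root of
\begin{equation}\label{eq:root}
  \frac{\norm{x-c}^2}{1+\lambda}+\frac{t^2}{\lambda}=R^2 .
\end{equation}
Consequently, with $N=\norm{x-c}^2/(1+\lambda)^2+t^2/\lambda^2$,
\begin{equation}\label{eq:grad}
  \nabla\lambda=\frac2N\Bigl(\frac{x-c}{1+\lambda},\frac t\lambda\Bigr),
  \qquad
  \norm{\nabla\lambda}^2=\frac{2\lambda}{t}\,\partial_t\lambda .
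\end{equation}
\end{lemma}

\begin{proof}
Take $c=0$, denote the root of \eqref{eq:root} by $\ell$, and form $N$ with $\ell$.
We must show that $\Phi=F_s(\ell)$. With $z=x/\{R(1+\ell)\}$, equation
\eqref{eq:root} gives
\[
  q(Rv)=R^2(1+\ell)\norm{v-z}^2\quad(v\in\Sd),
  \qquad 1-\norm z^2=\frac{\ell N}{R^2},
  \qquad \partial_R\ell=-\frac{2R}{N}.
\]
For $s=0$ it follows from \eqref{eq:pkb} that
\[
  \partial_R\Phi=2R^{d-1}\int q(Rv)^{-d/2}\,d\upsilon_d(v)
  =\frac{2R}{N\ell(1+\ell)^{d/2}}=\partial_RF_0(\ell).
\]
Both $\Phi$ and $F_0(\ell)$ tend to zero with $R$, so they are equal.

Let $s>0$. For $\theta>0$, completing the square shows that $\{p_B>\theta q\}$ is
the ball with center $\theta x/(1+\theta)$ and squared radius
\[
  (1-\ell\theta)\Bigl\{\frac{\norm x^2}{(1+\theta)^2(1+\ell)}
  +\frac{t^2}{\ell(1+\theta)}\Bigr\}.
\]
It is empty for $\theta\ge1/\ell$, and otherwise its root in \eqref{eq:root} is
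$\ell_\theta=\ell(1+\theta)/(1-\ell\theta)$. Integrating over these level sets of
$p_B/q$, and using the case $s=0$ and Fubini's theorem,
\[
  b_s\Phi=\int_0^{1/\ell}s\theta^{s-1}F_0(\ell_\theta)\,d\theta
  =\int_\ell^\infty\Bigl(\frac\mu\ell-1\Bigr)^s\frac{d\mu}{\mu(1+\mu)^{d/2+s}} .
\]
The last expression tends to zero as $\ell\to\infty$, and its derivative in $\ell$
is
\[
  -s\ell^{-1-s}\int_\ell^\infty(\mu-\ell)^{s-1}(1+\mu)^{-d/2-s}\,d\mu=b_sF_s'(\ell).
\]
Hence $\Phi=F_s(\ell)$. Implicit differentiation of \eqref{eq:root} gives
\eqref{eq:grad}.
\end{proof}

The proof of Lemma~\ref{lem:laplace} used the pointwise inequality
$(\one_\Omega-\one_B)p_B\le0$. For $s>0$ the product $(e_\Omega-e_B)p_B$ can change
sign, but the following integrated form survives.

\begin{lemma}\label{lem:sign}
Let $B$ be a ball, let $g=e_\Omega-e_B$, and fix $(x,t)$. If
$\int g\,q^{-d/2-s}\,dm=0$, then
\[
  \int g\,p_B\,q^{-d/2-s-1}\,dm\le0,
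\]
with equality only if $\Omega\triangle B$ is a null set.
\end{lemma}

\begin{proof}
For $s=0$ we have $gp_B=-|p_B|\one_{\Omega\triangle B}$. Let $s>0$, and by
translation and scaling let $B$ be the unit ball. The function $g$ is bounded, and
\begin{equation}\label{eq:sub}
  g\ge0\ \text{ outside }B,
  \qquad
  g(y)\le\int P_D(y,z)g(z)\,dz\ \text{ for all balls }D\subset B\text{ and }y\in D.
\end{equation}
Indeed, the strong Markov property gives
$e_\Omega(y)\le C_s\E_y\tau_D+\E_ye_\Omega(Z_{\tau_D})$, with equality when $\Omega$
is replaced by $B$. We show that for any bounded $g$ satisfying \eqref{eq:sub} and
the hypothesis, the inequality holds, and equality forces $g=0$ almost everywhere
outside $B$.

Suppose first that $x=0$, and put $M(R)=\int P_{B(0,R)}(0,z)g(z)\,dz$. By
\eqref{eq:sub} and the strong Markov property, $M$ is nondecreasing on $(0,1]$ and
nonnegative on $[1,\infty)$. So there is an $R_0\in[0,1]$ with $M\le0$ on $(0,R_0)$
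and $M\ge0$ on $(R_0,\infty)$. The substitution $R^2=\rho^2w$ and the beta integral
give
\begin{align*}
  \int_0^\rho\frac{R^{2s}}{(\rho^2-R^2)^s\rho^d}\,
  \frac{R^{d-1}\,dR}{(R^2+t^2)^{d/2+1}}
  &=\frac12\int_0^1\frac{w^{d/2+s-1}(1-w)^{-s}}{(t^2+\rho^2w)^{d/2+1}}\,dw\\
  &=\frac{\Gamma(d/2+s)\,\Gamma(1-s)}{2\,\Gamma(d/2+1)}\,
  \frac{t^{2s-2}}{(\rho^2+t^2)^{d/2+s}} .
\end{align*}
By \eqref{eq:riesz} and Fubini's theorem there is thus a constant $A>0$ such that,
for all $t>0$,
\[
  t^{2s-2}\int g\,q^{-d/2-s}\,dm=A\int_0^\infty\frac{M(R)R^{d-1}}{(R^2+t^2)^{d/2+1}}\,dR .
\]
Differentiate with respect to $t^2$ at the given value of $t$, where both sides
vanish. This shows that $\int g\,q^{-d/2-s-1}\,dm$ is a positive multiple of
\[
  \int_0^\infty\frac{M(R)R^{d-1}}{(R^2+t^2)^{d/2+1}}
  \Bigl(\frac1{R^2+t^2}-\frac1{R_0^2+t^2}\Bigr)dR,
\]
whose integrand is nonpositive. Since $p_B=1+t^2-q$, the inequality follows.
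Equality forces $M=0$ almost everywhere, and hence $g=0$ almost everywhere outside
$B$.

The case $x\ne0$ is reduced to this one by a Kelvin transformation. The quadratic
$\norm x^2k^2-(1+\norm x^2+t^2)k+1$ is negative at $k=1/\norm x$, so it has a root
$k>1/\norm x$. Put $o=kx$ and
\[
  j(y)=\frac{\norm o^2-1}{\norm{y-o}^2},\qquad \iota y=o+j(y)(y-o).
\]
The inversion $\iota$ maps $B$ onto itself. Acting on $\R^{d+1}$, it sends $(x,t)$
to a point $(0,\tilde t)$ with $\tilde t>0$, by the choice of $k$. It satisfies
$\norm{\iota y-\iota z}^2=j(y)j(z)\norm{y-z}^2$, and on $\R^d$ it has Jacobian $j^d$
in absolute value. With $\tilde q(y)=\norm y^2+\tilde t^{\,2}$ and any ball
$D\subset B$, we have
\[
  q\circ\iota\propto j\,\tilde q,\qquad p_{\iota D}\circ\iota\propto j\,p_D,
\]
with positive constants. Hence \eqref{eq:riesz} gives
\[
  P_{\iota D}(\iota y,\iota z)\,j(z)^d=P_D(y,z)\{j(z)/j(y)\}^{d/2-s},
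\]
so $\tilde g=j^{d/2-s}\,g\circ\iota$ satisfies \eqref{eq:sub}. For our function
$g=e_\Omega-e_B$, which has compact support, $\tilde g$ vanishes near $o$ and is
bounded. By a change of variables, the two integrals in the lemma are positive
multiples of the same integrals formed with $\tilde g$ and $\tilde q$. The first
case therefore applies.

Finally, if $g=0$ almost everywhere outside $B$, then $\Omega\subset B$, because
$\Omega$ is open and $e_\Omega>0$ on $\Omega$. Then $g\le0$, and the hypothesis gives
$g=0$ almost everywhere. Thus $B\setminus\Omega$ is a null set.
\end{proof}

The identity in \eqref{eq:grad} now becomes an inequality for general sets.

\begin{lemma}\label{lem:key}
For every bounded open $\Omega$,
\[
  \norm{\nabla\lambda}^2\le\frac{2\lambda}{t}\,\partial_t\lambda
  \qquad\text{on }\R^d\times(0,\infty).
\]
The inequality is strict everywhere unless $\Omega$ is essentially a ball.
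\end{lemma}

\begin{proof}
Fix $(x,t)$. Since $\partial_t\Phi<0$, we have $\partial_t\lambda>0$. Choose $c$ so
that $((x-c)/(1+\lambda),t/\lambda)$ is parallel to $\nabla\lambda$, and then choose
$R$ by \eqref{eq:root}. By Lemma~\ref{lem:ball}, the functions $\Phi_B$ and
$\lambda_B$ of the ball $B=B(c,R)$ satisfy, at $(x,t)$,
\[
  \lambda=\lambda_B,\qquad\nabla\lambda=\gamma\nabla\lambda_B
\]
for some $\gamma>0$. By \eqref{eq:grad},
$\norm{\nabla\lambda}^2=\gamma\,(2\lambda/t)\,\partial_t\lambda$, so we must show
that $\gamma\le1$.

The difference $\Psi=\Phi-\Phi_B$ vanishes at $(x,t)$, which is the hypothesis of
Lemma~\ref{lem:sign}, and $\nabla\Psi=(\gamma-1)F_s'(\lambda)\nabla\lambda_B$ there.
Write
\[
  p_B(y)=S-2(x-c)\tr(y-x)-q(y),\qquad S=R^2-\norm{x-c}^2+t^2 .
\]
By \eqref{eq:root}, $S/\lambda+2\norm{x-c}^2/(1+\lambda)=(1+\lambda)N$.
Differentiation under the integral and \eqref{eq:grad} now give
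\begin{align*}
  \frac{2(d+2s)}{b_s}\int g\,p_B\,q^{-d/2-s-1}\,dm
  &=-\frac St\,\partial_t\Psi-2(x-c)\tr\nabla_x\Psi-(d+2s)\Psi\\
  &=2(1+\lambda)\,|F_s'(\lambda)|\,(\gamma-1).
\end{align*}
Lemma~\ref{lem:sign} shows that $\gamma\le1$, and that $\gamma<1$ unless $\Omega$ is
essentially a ball.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be bounded and open, and let $a\in\Omega$. Then
\[
  T_\sigma(a)\le T_s(a),\qquad 0\le s<\sigma\le1 .
\]
Equality holds for balls, and the inequality is strict unless $\Omega$ is
essentially a ball. In particular, the isotropic stable process of any index
$2\sigma\in(0,2]$ satisfies
\begin{equation}\label{eq:stable}
  \E_a\tau_\Omega\le
  \frac{\Gamma(d/2)}{4^\sigma\,\Gamma(1+\sigma)\,\Gamma(d/2+\sigma)}\,\Pi(a)^\sigma .
\end{equation}
\end{theorem}

\begin{proof}
For real $\alpha$ let
$L_\alpha=\Delta_x+\partial_t^2+(1-2\alpha)t^{-1}\partial_t$. Direct calculation
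gives
\[
  L_{-\alpha}\,q^{-d/2-\alpha}=0,\qquad
  L_\alpha(t^{2\alpha}\varphi)=t^{2\alpha}L_{-\alpha}\varphi .
\]
For $0<\alpha<1$ and bounded $f$, the Caffarelli--Silvestre extension
\[
  \mathcal E_\alpha f(x,t)=\frac{2\alpha}{b_\alpha}\,t^{2\alpha}\int f\,q^{-d/2-\alpha}\,dm
\]
is an average of $f$ against a probability density, and
$L_\alpha\mathcal E_\alpha f=0$. Put
$k_\alpha=\Gamma(1-\alpha)\Gamma(d/2+\alpha)/\Gamma(d/2)$. Locally uniformly in any
open set where $f$ is $C^2$,
\begin{equation}\label{eq:ext}
  \mathcal E_\alpha f(x,t)=f(x)-\frac{k_\alpha}{C_\alpha}\,t^{2\alpha}(-\Delta)^\alpha f(x)+O(t^2),
  \qquad t\to0 .
\end{equation}
To see this, write $\mathcal E_\alpha f-f$ in terms of the second differences
$f(x+y)+f(x-y)-2f(x)=O(\norm y^2)$. Replacing $(\norm y^2+t^2)^{-d/2-\alpha}$ by
$\norm y^{-d-2\alpha}$ produces the singular integral for $(-\Delta)^\alpha$, and
splitting at $\norm y=t$ shows that the integral changes by $O(t^{2-2\alpha})$. As
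$\lambda\to0$, integration by parts also gives
\begin{equation}\label{eq:F}
  \alpha F_\alpha(\lambda)=\lambda^{-\alpha}\{1+O(\lambda)\}-k_\alpha,
  \qquad
  F_0(\lambda)=-\log\lambda+\mathrm{const}+O(\lambda).
\end{equation}

Let $\lambda(x,t)$ be the function attached to $\Omega$ and $s$. We claim that,
locally uniformly for $x\in\Omega$,
\begin{equation}\label{eq:trace}
  t^2/\lambda(x,t)=T_s(x)+O(t^2).
\end{equation}
For $s>0$, \eqref{eq:ext} gives
$st^{2s}F_s(\lambda)=\mathcal E_se_\Omega=T_s^s-k_st^{2s}+O(t^2)$. For $s=0$,
splitting off a ball $B(x,\varepsilon)\subset\Omega$ and using Lemma~\ref{lem:ball}
gives $F_0(\lambda)=F_0(t^2/\varepsilon^2)+\log\{\Pi(x)/\varepsilon^2\}+O(t^2)$. In
both cases $\lambda\to0$, and \eqref{eq:F} yields
$t^2/\lambda=T_s(x)\{1+O(\lambda+t^2)\}$. Hence $\lambda=O(t^2)$, which proves
\eqref{eq:trace}.

Now let $s<\sigma<1$, and put
\[
  f=T_s^\sigma,\qquad W=\sigma t^{2\sigma}F_\sigma(\lambda).
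\]
We have $L_{-s}F_s(\lambda)=L_{-s}\Phi=0$. Moreover
$L_{-\sigma}=L_{-s}+2(\sigma-s)t^{-1}\partial_t$ and
$F_\sigma''/F_\sigma'=F_s''/F_s'-(\sigma-s)/\lambda$. The chain rule therefore gives
\begin{equation}\label{eq:LW}
  L_\sigma W=\sigma(\sigma-s)\,t^{2\sigma}\,\frac{F_\sigma'(\lambda)}{\lambda}
  \Bigl(\frac{2\lambda}{t}\,\partial_t\lambda-\norm{\nabla\lambda}^2\Bigr)\le0,
\end{equation}
by Lemma~\ref{lem:key} and $F_\sigma'<0$. By \eqref{eq:F} and \eqref{eq:trace},
$W=f-k_\sigma t^{2\sigma}+O(t^2)$ locally uniformly in $\Omega$.

Let $\varphi$ be continuous with compact support in $\Omega$, and $0\le\varphi\le f$.
Then $\mathcal E_\sigma\varphi$ extends continuously to $t=0$ with values $\varphi$,
and it vanishes at infinity. As $W>0$, the lower limit of
$W-\mathcal E_\sigma\varphi$ is nonnegative at every point with $t=0$ and at
infinity. By \eqref{eq:LW} and the minimum principle,
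$W\ge\mathcal E_\sigma\varphi$. Letting $\varphi\uparrow f$ shows that
$H=W-\mathcal E_\sigma f\ge0$. On the other hand, for $x\in\Omega$, \eqref{eq:ext}
gives
\[
  H(x,t)=\frac{k_\sigma}{C_\sigma}\{(-\Delta)^\sigma f(x)-C_\sigma\}\,t^{2\sigma}+O(t^2).
\]
We conclude that
\begin{equation}\label{eq:fracsuper}
  (-\Delta)^\sigma T_s^\sigma\ge C_\sigma\qquad\text{in }\Omega,
\end{equation}
and \eqref{eq:super} gives
$T_s(a)^\sigma\ge C_\sigma\E_a\tau_\Omega=T_\sigma(a)^\sigma$.

If $\Omega$ is not essentially a ball, then \eqref{eq:LW} is strict, so $H$ has no
zero with $t>0$. Fix $x\in\Omega$. With $I_\sigma$ the modified Bessel function,
\[
  h(y,t)=t^\sigma I_\sigma(\sqrt d\,t)\prod_{i=1}^d\cos(y_i-x_i)
\]
solves $L_\sigma h=0$ and vanishes on the sides and the bottom of the box
$|y_i-x_i|\le\pi/2$, $0\le t\le1$. On the top of the box $H$ dominates a positive
multiple of $h$, and by the minimum principle it does so throughout. Since
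$h(x,t)$ is of exact order $t^{2\sigma}$, \eqref{eq:fracsuper} is strict at every
$x\in\Omega$. Hence $T_s(a)>T_\sigma(a)$.

It remains to treat $\sigma=1$. As $\sigma\uparrow1$, the functions $T_s^\sigma$ are
uniformly bounded and converge to $T_s$ in $C^3$ on compact subsets of $\Omega$, so
$(-\Delta)^\sigma T_s^\sigma\to-\Delta T_s$ in $\Omega$. Thus $-\Delta T_s\ge2d$, and
\eqref{eq:super} gives $T_1\le T_s$ for every $s<1$. Strictness follows by inserting
an index between $s$ and $1$.
\end{proof}

\section{Ellipsoids and cones}

Ellipsoids provide an exact check. For $\Omega=\{y:y\tr Qy<1\}$ we have
$r_+r_-=(1-a\tr Qa)/(V\tr QV)$. On a line of direction $v$, the function
$(1-y\tr Qy)_+^s$ is $(v\tr Qv)^s$ times Getoor's function for an interval. Since
$(-\Delta)^s$ is a constant multiple of the average of its one-dimensional
versions,
\[
  T_s(a)=\frac{1-a\tr Qa}{\{\E(V\tr QV)^s\}^{1/s}};
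\]
see also \citet{AJS}. Theorem~\ref{thm:main} reduces here to the monotonicity of
power means. At the center of the ellipse with semi-axes $1$ and $2$, the three
terms of \eqref{eq:first} are $8/5$, $16/9$ and $2$.

For cones the theorem controls the growth of harmonic functions. Let
$K\subset\R^d$ be a nonempty open cone with vertex $0$, and let
$\omega(K)=\upsilon_d(K\cap\Sd)$. For $s<1$, \citet{BB} show that there is a
locally bounded function $h\ge0$, nonzero and unique up to a factor, which vanishes
outside $K$ and satisfies $h(a)=\E_ah(Z_{\tau_D})$ for all bounded open $D\subset K$
and $a\in D$. It is homogeneous, of a degree $\beta_s(K)\ge0$. For $s=1$, define
$\beta=\beta_1(K)\ge0$ by requiring $\beta(\beta+d-2)$ to be the first Dirichlet
eigenvalue of $K\cap\Sd$.

\begin{corollary}\label{cor:FH}
For $0<s\le1$,
\[
  \beta_s(K)\ge2s\{1-\omega(K)\}.
\]
In particular, disjoint open cones satisfy $\beta_s(K_1)+\beta_s(K_2)\ge2s$.
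Half-spaces give equality.
\end{corollary}

\begin{proof}
For $s=1$ the eigenvalue is the infimum of the eigenvalues of smooth subdomains, so
we may assume that $K\cap\Sd$ is a smooth domain. Its first eigenfunction, extended
homogeneously with degree $\beta_1(K)$, is then a function $h$ with the properties
above. Write $\beta=\beta_s(K)$ and $\omega=\omega(K)$. We may assume $\beta<2s$.

Fix $a$ with $h(a)>0$, and let $\Omega=K\cap B(0,L)$ with $L>2\norm a$. Because
$\norm{y-a}^{-d}-\norm y^{-d}$ is integrable at infinity,
$\log\Pi_\Omega(a)=2\omega\log L+O(1)$ as $L\to\infty$. By \eqref{eq:stable},
$\E_a\tau_\Omega=O(L^{2s\omega})$.

Choose a smooth $\chi\ge0$ which vanishes on $B(0,1/2)$ and equals
$\norm y^\beta\sup_{\Sd}h$ outside $B(0,1)$. As $\beta<2s$, the function
$(-\Delta)^s\chi$ is bounded on $B(0,1)$. The function $f(y)=L^\beta\chi(y/L)$
vanishes at $a$ and dominates $h$ outside $\Omega$. By \eqref{eq:dynkin},
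\[
  h(a)\le\E_af(Z_{\tau_\Omega})=O(L^{\beta-2s})\,\E_a\tau_\Omega
  =O(L^{\beta-2s+2s\omega}).
\]
Letting $L\to\infty$ shows that the exponent is nonnegative. For disjoint cones
$\omega(K_1)+\omega(K_2)\le1$, and for a half-space $h(y)=(y_1)_+^s$.
\end{proof}

For $s=1$ this is the inequality of \citet{FH} on which the monotonicity formula of
\citet{ACF} rests. For $s<1$ it shows that the infimum of
$\{\beta_s(K_1)+\beta_s(K_2)\}/2$ over disjoint cones, which is the exponent in the
fractional version of that formula \citep{TVZ,TTV}, equals $s$.

\section{Discussion}

The product of the two chord segments keeps a probabilistic meaning outside the
ball. Its geometric mean bounds the normalized mean exit time of every isotropic
stable process, and these times are ordered by the index. Up to null sets, balls
are the only sets on which any two of the quantities agree at even one point.

For simulation, this delimits the PKB and NKB generators precisely. They sample the
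first and the last Brownian exit in a ball, and in no other bounded convex domain
from any starting point. The chords remain useful elsewhere, because
$r_+r_-$ is an unbiased estimator of an upper bound for $\E\norm{X-a}^2$ that
requires one line and no path. Our arguments rely on isotropy and, for stable
processes, on inversion, and we have not addressed sharp bounds for other L\'evy
processes.

\end{document}
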